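# A Sharper Set-Covering Guarantee for SONET Network Design

Claude

*Autonomous unpublished manuscript*

**Abstract**

The design of SONET networks with unit demands leads to partitioning the edges of a graph into rings of at most $C$ edges, using as few vertices as possible in total. Brauner and Lemaire proved a guarantee of $\frac12\ln C+O(1)$ for the Greedy Algorithm. For every sufficiently large fixed $C$, we give a randomized polynomial algorithm whose expected ratio is at most $\frac12\ln C$ minus a term that tends, very slowly, to infinity. We then show that for large $C$ this term cannot reach $4\ln\ln\ln C$, unless $\mathcal{NP}\subseteq\mathcal{BPP}$.

**key-words:** set-covering, randomized rounding, hardness of approximation, telecommunication networks.

## Introduction

In a SONET network, demands are grouped into *rings*. A unidirectional ring carries at most $C$ unit demands, and needs an add-drop multiplexer (ADM) at each node where one of them ends. ADMs dominate the cost. One therefore partitions the edges of the demand graph into rings so as to minimize the total number of ADMs. This problem is known as ADRL, or $k$-Edge Partition. It is $\mathcal{NP}$-hard for $C\ge3$ and has linear-time $O(\sqrt C)$-approximations [3, 10].

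Brauner and Lemaire [4] analysed Chvátal's Greedy Algorithm [6] on this problem. It is polynomial for fixed $C$, and their guarantee is
$$\alpha(C)=\tfrac12\ln C+\tfrac32-\tfrac12\ln2+o(1).$$
We know of no better published guarantee for large $C$. For more general grooming problems, a ratio $2\ln C+o(\ln C)$ [8] and APX-completeness [1] are known. For Set-Covering with sets of size $k$, the improvements on the harmonic bound in [9, 11] are bounded by a constant, and the ratio $\ln k-O(\ln\ln k)$ is $\mathcal{NP}$-hard [18].

We lower the guarantee $\alpha(C)$ by an unbounded amount, with a randomized algorithm that is polynomial for fixed $C$ (section 2). The gain is asymptotic and has no bearing on practical capacities. We also prove that, unless $\mathcal{NP}\subseteq\mathcal{BPP}$, no such algorithm gains more than $O(\ln\ln\ln C)$ (section 3).

## 1 The Set-Covering relaxation

Let $G=(V,E)$ be a simple graph. A ring is a set $A$ of at most $C$ edges, and its cost $v_A$ is its number of vertices. A cover of $E$ by rings yields a partition that costs no more. As in [4], the optimum is thus at least
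$$\mathrm{LP}=\min\Big\{\sum_A v_Ax_A\ :\ \sum_{A\ni e}x_A\ge1\ \ \forall e\in E,\quad x\ge0\Big\}.$$

In any fractional cover we may assume that the constraints are equalities. Indeed, if $e$ is covered $\gamma_e\geq1$ times, spread each $x_A$ over the subsets $\{e\in A:\theta\le1/\gamma_e\}$, with $\theta$ uniform in $[0,1]$.

We write $\ln_j$ for the logarithm iterated $j$ times, and $[n]=\{1,\dots,n\}$. Throughout, $C$ is large, and constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

## 2 Performance of the Rounding Algorithm

Sampling rings from a fractional solution gives the ratio $\frac12\ln C+O(1)$. To do better, we would like each vertex to keep only the sampled rings that suit it best. The difficulty is that an edge needs both its ends in the same ring. Our algorithm, called *Rounding*, switches off some ADMs so that very few edges are lost through a disagreement between their ends. The other losses are then repaired at one end only.

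**Theorem 1 :**

*For every sufficiently large $C$, the Rounding Algorithm runs in expected time $|E|^{O(C)}$ and returns a solution of ADRL of expected cost at most $\beta(C)\cdot\mathrm{LP}$, where*
$$\beta(C)=\tfrac12\ln C-\tfrac13\ln_6C .$$
∘

**Corollary 1 :**

*The difference $\alpha(C)-\beta(C)$ tends to infinity. For large $C$, the integrality gap of the relaxation is at most $\beta(C)$.* ∘

The repair step uses the following lemma, proved in appendix A.

**Lemma 1 :**

*Let $T$ be large. Given a unit-cost Set-Covering instance on a ground set $\mathcal E$, and a fractional cover of value $\xi$, one can find in randomized polynomial time a cover of expected size at most*
$$\big(T-\tfrac25\ln_3T\big)\,\xi+O\big(\xi+\mathrm e^{-T}|\mathcal E|\big).$$
∘

Set
$$h=\tfrac12\ln C,\qquad T=(\ln_2h)^{1/4},\qquad D=2T^3,\qquad t=h-T+D,$$
$$\rho=D/t,\qquad M=\lceil \mathrm e^{3D}\rceil,\qquad p=M^{-2},\qquad\varphi=t^{-1/2}.$$
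Since $M=(\ln h)^{o(1)}$, we have $\rho\,p^{-M}\le\varphi$.

**Step 1: sampling.** Solve the relaxation, with equalities, for the capacity $C'=C-\lceil C/h\rceil$. Let $x$ be the solution and $L$ its value. Independently for each ring $A$, take a Poisson number of *copies* of $A$, of mean $tx_A$. An ADM is a pair $(A,u)$ of a copy and one of its vertices. All ADMs are initially *on*.

Independently, each vertex receives a uniform colour in $[M]$. Each ADM receives a uniform number $\theta\in[0,1]$, and one coin per colour, showing heads with probability $p$.

A copy is *compact* if it has at most $C^{3/4}$ vertices. A *carrier* of an edge is a copy that contains the edge, or a compact copy that contains both its ends. A carrier is *broken* if it is off at either end.

**Step 2: switching off.** Treat the vertices by increasing colour, and the ADMs of a vertex in a fixed order. When $(A,u)$ is treated, an edge $uw$ is a *blocker* if:

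- $w$ has a smaller colour than $u$;
- $A$ is the only unbroken carrier of $uw$;
- some carrier of $uw$ is off at $w$.

The coin of this blocker is the coin, for the colour of $u$, of the first such ADM at $w$. Let $j$ be the number of blockers.

- If $j>M$, the ADM is *overloaded*. Switch it off if $\theta\le\rho$.
- If $j\le M$ and $\theta\le\rho p^{-j}$, look at the $j$ coins. Switch the ADM off if they all show heads.

The factor $p^{-j}$ plays the part of the equalizing coin flips of the semi-random method [13].

**Step 3: repairing.** An *orphan* is a pair $(e,u)$, with $u$ an end of $e$, such that every copy containing $e$ is off at $u$ after step 2. It is *poor* if there are fewer than $D(1-1/T)$ such copies. An ADM $(A,u)$ that is off *covers* the orphans $(e,u)$ with $e\in A$.

The weight $1/(D(1-1/T))$ on each ADM that is off is a fractional cover of the orphans that are not poor. Apply lemma 1 to it. Switch back on the ADMs of the resulting cover, the overloaded ADMs, and the ADMs with at least one coin showing heads.

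**Step 4: assigning.** Give each edge to an unbroken carrier, if possible one that contains it. An edge with no unbroken carrier forms a ring by itself. A copy that receives more than $C$ edges is cut into as few rings as possible.

We start the analysis with two bounds. A ring with $|A|>C'$ can be replaced by its subsets of size $C'$, with equal weights adding up to $x_A|A|/C'$. Also $|A|\le\min(C,v_A^2)\le\sqrt C\,v_A$. Hence:
$$L\le(1+O(1/h))\,\mathrm{LP},\qquad |E|\le \mathrm e^hL.\tag{1}$$
Call an edge *dead* if all its carriers are broken after step 2.

**Lemma 2 :**

*Fix the copies and the colours.*

1. *Given the treatment of all smaller colours, the ADMs of a vertex are switched off independently, each with probability $\rho$.*
2. *If $u$ and $v$ have the same colour, and $uv$ has $a$ compact carriers and $b$ others, then $uv$ is dead with probability at most $(3\rho)^a(\rho+\varphi)^b$.* ∘

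**proof :**

An edge $uw$ is a blocker at most once. Afterwards, either its last carrier stays unbroken or none is left. So the coins that $u$ looks at are distinct, and no smaller colour has looked at them. Given the earlier steps at $u$, each ADM is thus switched off with probability exactly $\rho$. This proves the first point.

The treatment of a vertex does not depend on the other vertices of its colour. We may therefore reveal the smaller colours, then the treatment of $u$, then that of $v$.

Let $A$ be a compact carrier of $uv$ with $\theta(A,u)>\varphi$. Then $(A,u)$ stays on and looks at no coin. Let $vw$ be a blocker of $(A,v)$, so that $A$ is on at $w$. If $uw$ is an edge, then $A$ is a carrier of $uw$ that is never broken, so $uw$ can be a blocker only for $(A,u)$. Hence $u$ has looked at no coin at $w$. The coins used by $(A,v)$ are therefore fresh, and its conditional probability of being switched off is $\rho$. For any other ADM of $v$, this probability is at most $\varphi$.

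Give each carrier the value 1 if it is off at $u$, the value $\rho$ if it is compact with $\theta(A,u)>\varphi$, and the value $\varphi$ otherwise. Given the treatment of $u$, the edge dies with probability at most the product of these values. Given the earlier steps at $u$, a value has mean at most $\rho+\rho+\varphi^2\le3\rho$ for a compact carrier, and at most $\rho+\varphi$ for the others. □

**Lemma 3 :**

*The expected number of edges with no unbroken carrier after step 3 is $O(L)$.* ∘

**proof :**

Such an edge is dead. We distinguish three cases.

*Case 1: its ends have the same colour.* Let $\sigma_e\le1$ be the weight in $x$ of the non-compact rings containing $e$. Averaging lemma 2 over the copies, a monochromatic edge dies with probability at most
$$\exp(-t+3D+\sigma_e\sqrt t)\le \mathrm e^{-t+3D}\big(1+\sigma_e\mathrm e^{\sqrt t}\big).$$
A non-compact ring has $|A|\le C^{1/4}v_A$, so $\sum_e\sigma_e\le C^{1/4}L$. By (1), this case contributes at most $\frac2M\mathrm e^{h-t+3D}L\le2L$.

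*Case 2: the colours differ, and some carrier was switched off at both ends.* The number of carriers is Poisson, of some mean $t'\ge t$. By lemma 2, the two ends act independently. The probability of this case is thus at most
$$t'\rho^2\mathrm e^{-t'(1-\rho)^2}\le (D^2/t)\,\mathrm e^{-t+2D}.$$
It contributes at most $D^2\mathrm e^{T+D}L/t\le L$.

*Case 3: the colours differ, and no carrier was switched off at both ends.* Switching back on one ADM of a carrier, at its off end, then saves the edge.

If ADMs of carriers were switched off at both ends of the edge, it was a blocker when its last carrier broke. Either that ADM was overloaded or the coin of the blocker showed heads, so step 3 saves the edge.

Otherwise the edge forms an orphan with one of its ends, and is saved unless this orphan is poor. The numbers of copies containing $e$ that are on and off at $u$ are independent Poisson variables, of means $h-T$ and $D$. So there are at most $2\mathrm e^TL$ orphans on average. An orphan is poor with probability at most $\exp(-D/2T^2)=\mathrm e^{-T}$. This case contributes at most $2L$. □

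We can now add up the expected costs.

- The ADMs left on by step 2 cost $(1-\rho)tL=(h-T)L$.
- The fractional cover of step 3 has mean value $L/(1-1/T)$, and there are at most $2\mathrm e^TL$ orphans on average. The cover costs at most $(T-\frac25\ln_3T+O(1))L$.
- The coins of an ADM are independent of its own state after step 2. Those showing heads cost at most $MpDL\le L$.
- An overloaded ADM that is switched off kills more than $M$ edges whose ends have different colours. On average at most $|E|\mathrm e^{-t+2D}\le ML$ such edges die. These ADMs cost at most $L$.
- Rings made of a single edge cost $O(L)$, by lemma 3.

It remains to pay for cutting copies. Call an edge a *guest* if it is given to a copy that does not contain it. Every copy containing a guest has $\theta\le\varphi$ at one of its two ends. There are thus at most $|E|\mathrm e^{-t(1-2\varphi)}\le \mathrm e^{2\sqrt t}L$ guests on average. A copy with $j\ge1$ guests is compact, and needs at most $j/(C-C')\le jh/C$ additional rings. The cuts cost at most $hC^{-1/4}\mathrm e^{2\sqrt t}L\le L$.

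The total is at most $(h-\frac25\ln_3T+O(1))L$. Since $\ln_3T=\ln_6C-o(1)$, inequality (1) gives the ratio of theorem 1. The linear program has $|E|^{O(C)}$ variables, and the other steps are polynomial in its size. Corollary 1 follows at once.

## 3 A limit on the performance of any algorithm

**Theorem 2 :**

*Let $C$ be fixed and sufficiently large. Unless $\mathcal{NP}\subseteq\mathcal{BPP}$, no randomized polynomial algorithm for ADRL has expected ratio at most $\frac12\ln C-4\ln_3C$, even on bipartite graphs.* ∘

**Corollary 2 :**

*If $\mathcal{NP}\not\subseteq\mathcal{BPP}$ and $C$ is large, the infimum of the expected ratios of randomized polynomial algorithms lies between $\frac12\ln C-4\ln_3C$ and $\frac12\ln C-\frac13\ln_6C$.* ∘

The proof builds on Feige's reduction for Set-Covering [7] and on Trevisan's random sparsification [18]. A direct union bound over all solutions of the sparsified instance would lose a term of order $\ln\ln C$. We first show that a cheap solution uses the intended rings, on the whole, almost entirely or almost not at all. There are far fewer such solutions, and a second union bound loses much less. The notation of this section is independent of section 2.

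### The construction

A Label Cover instance is a biregular bipartite graph on $X\cup Z$, with a map $\pi_{xz}:\Sigma\to\Lambda$ on each edge. A labelling satisfies $xz$ if $\pi_{xz}$ sends the label of $x$ to that of $z$. Call the instance *negative* if no labelling satisfies more than a fraction $\varepsilon$ of the edges. For every small $\varepsilon>0$, it is $\mathcal{NP}$-hard to tell satisfiable instances from negative ones, with $|\Sigma|,|\Lambda|\le\varepsilon^{-O(1)}$ ([2, 15]; see [16, Theorem 2.7]).

Let $k=\lfloor\sqrt{C/(2\ln_2C)}\rfloor$, $t=\ln k$ and $\varepsilon=t^{-28}$. Take an integer $F=t^{O(1)}$ with $F\ge t,|\Sigma|,|\Lambda|$, and set
$$r=F^4,\qquad K=F^6,\qquad m=F^{10}.$$
Let $s$ be a multiple of $F^{23}$ with $k\ln t\le ms\le2k\ln t$, and let $n=rs$. Note that $msk\le C$. Finally, $N$ and $I$ are large integers depending only on $C$.

A *slot* is a tuple $S=(x,\sigma,A_S,i)$, with $x\in X$, $\sigma\in\Sigma$, $A_S$ an $s$-subset of $[N]$, and $i\in[I]$. There are $|\Sigma|Q$ slots, where $Q=|X|\binom NsI$. A random *client* $v$ is drawn by the following uniform and independent choices.

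1. Choose $z\in Z$ and an $n$-subset $U=U_v$ of $[N]$.
2. For each label $\ell\in\Lambda$, choose an ordered partition of $U$ into $r$ parts of size $s$.
3. For each $\ell$ and each of its parts $A$, choose a neighbour $x$ of $z$. For each $\sigma\in\pi_{xz}^{-1}(\ell)$, choose $i\in[I]$ and put $v$ in the slot $(x,\sigma,A,i)$.

A client lies in at most $K$ slots, and in any given slot with probability $r/Q$.

Draw $q=\lfloor(1-1/t)kQ/r\rfloor$ clients. Delete each client $v$ that:

- (i) lies in no slot, or in a slot with more than $k$ clients;
- (ii) lies on a cycle of length at most $2CK$ of the client–slot incidence graph; or
- (iii) shares a slot $S$ with another client $v'$ such that $U_v\cap U_{v'}\ne A_S$.

Event (i) has probability at most $(1-1/F)^r+K\mathrm e^{-k/3t^2}$. A client lies in two given slots with probability at most $r/(QI)$, so (ii) has probability at most $\sum_{j\le CK}(kK)^j/I$. Event (iii) has probability at most $Kkn^2/(N-s)$. For $N$ and $I$ large, at most $sQ$ clients are thus deleted, with probability at least $0.99$.

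Let $\Gamma$ be a finite group, with a subgroup $\Gamma_S$ of order $m$ for each non-empty slot, and a subgroup $\Gamma_v$ for each client, such that $\Gamma_S\subseteq\Gamma_v$ when $v\in S$. The elements of $\Gamma$ are called *sheets*.

The graph $G$ has left vertices $(u,g)\in[N]\times\Gamma$ and right vertices $(v,g\Gamma_v)$. Its edges are partitioned into *cells*: the cell $(g,v)$ joins $(v,g\Gamma_v)$ to all of $U_v\times\{g\}$. The *host* $(S,g\Gamma_S)$ is the complete bipartite subgraph between $A_S\times g\Gamma_S$ and $\{(v,g\Gamma_v):v\in S\}$. It is a ring, and we say that it contains the $m$ sheets of $g\Gamma_S$.

The next lemma, proved in appendix C, describes an arbitrary ring in terms of hosts.

**Lemma 4 :**

*In randomized polynomial time, with probability at least $0.9$, one can build such a group $\Gamma$, of polynomial size, so that every connected ring $R$ has a family of hosts (repetitions allowed) with these properties.*

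1. *Each sheet met by $R$ is assigned to one host of the family containing it. The sheet has at most one* special *right vertex, which lies in that host.*
2. *Each right vertex of $R$ is assigned to at most one host of the family containing it, and has at most one* special *sheet. Right vertices assigned to the same host have the same special sheet, if any.*
3. *If $R$ has an edge between a sheet and a right vertex, then they are assigned to the same host, or one is special for the other.* ∘

If a labelling $(\sigma_x),(\ell_z)$ satisfies all edges, the hosts of the $Q$ slots $(x,\sigma_x,\cdot,\cdot)$ cover $G$. The optimum is then at most
$$\Upsilon=\nu\,(ms+k),\qquad\text{where }\nu=Q|\Gamma|/m.$$
From now on, the instance is negative.

### Covering one sheet

A *plan* is a list of *pieces* $(S,W)$ with $\emptyset\ne W\subseteq A_S$. Let $W_S$ be the union of the pieces of the slot $S$. The *mass* and the *deviation* of the plan are respectively
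$$\frac1{sQ}\sum_{(S,W)}|W|\qquad\text{and}\qquad\frac1{sQ}\sum_S\min\big(|W_S|,\,s-|W_S|\big).$$

The *price* of a client $v$ is the least value of $\sum(|W|+s/t)/n$ over the families of pieces, taken from the slots of $v$, that cover $U_v$. We cap it at $t$, and set it to $t$ if there is no such family. Given a set $\mathcal J$ of slots, $v$ is *open* if it lies in no slot of $\mathcal J$ and $U_v\not\subseteq\bigcup_{S\ni v}W_S$.

**Lemma 5 :**

*Fix a plan of mass $M$, and draw a random client.*

1. *If $M\le t$ and $|\mathcal J|\le Q/(rt^2)$, it is open with probability $\Omega(\min(1/t,\,n\mathrm e^{-M}))$.*
2. *If $M\le t^2$, its expected price is at least $t-O(\ln t)$.* ∘

**proof :**

We use properties 1 to 3 of appendix B. Norms $\|\cdot\|$ are Euclidean, over the labels $\ell$.

*First point.* Given $z$ and $U$, the labels are independent. Let $Y_\ell$ be the union of the $W_S$ over the slots drawn for $\ell$. Let $Y'_\ell=U$ if one of these slots is in $\mathcal J$, and $Y'_\ell=\emptyset$ otherwise. Put $p_\ell(u)=\Pr[u\in Y_\ell\mid z,U]$ and $m_u=\sum_\ell p_\ell(u)$.

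For fixed $U$ and $u$, apply property 1 to the weights $\Pr[u\in W_{(x,\sigma,A,i)}]$, where $i$ is uniform and $A$ is uniform with $u\in A\subseteq U$. Averaging over $U$ and a uniform $u\in U$ gives $\mathbb E\,m_u\le M$ and $\mathbb E\|p(u)\|\le(1+t)t^{-7}$.

Call $u$ *good* if $\|p(u)\|\le\frac14$ and $\sum_\ell\Pr[Y'_\ell\ne\emptyset\mid z,U]\le\frac14$. This fails with probability $O(t^{-2})$.

Two points share a part with probability at most $1/r$. When they do not, property 2 applies to the remainders of their parts. Hence
$$\Pr[u,u'\in Y_\ell\mid z,U]\le2p_\ell(u)p_\ell(u')+3/r .$$
By property 3, the client is open with conditional probability at least $\min(1,\mu)/11$, where $\mu=\sum_{u\text{ good}}\mathrm e^{-m_u}$.

If $\Pr[\mu\ge1]\ge1/t$, we are done. Otherwise the event "$u$ is good and $\mu<1$" has probability $\gamma\ge1-2/t$. Jensen's inequality then gives the lower bound $n\gamma \mathrm e^{-M/\gamma}/11=\Omega(n\mathrm e^{-M})$.

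*Second point.* The client chooses its pieces after seeing them all. We make this choice nearly independent of a small block of $U$ by conditioning, as in [14, 15].

Discard the pieces of the slots that have more than $k^2$ pieces. The client meets such a slot with probability at most $rt^2s/k^2\le1/t$, so its expected price changes by at most 1.

Call a piece *heavy* if $|W|\ge s/t^4$, and *light* otherwise. A piece seen by the client has an *address*: its label, the index of its part, $\sigma$, its rank in the slot, and whether it is heavy. There are at most $2Kk^2$ addresses. Let $\chi$ be the set of addresses of an optimal family, with $\chi=\emptyset$ if the price is $t$. Then $|\chi|\le t^2r$, so $\chi$ has entropy at most $F^8$.

A part is *flagged* if one of its slots has a heavy piece. Let $\epsilon_\ell$ be the fraction of flagged parts for the label $\ell$. For fixed $U$, apply property 1 to the probabilities that $(x,\sigma,A,i)$ has a heavy piece, with $A\subseteq U$ and $i$ uniform. Property 2 gives $\mathbb E[\epsilon_\ell^2\mid z,U]\le P_{z,\ell}^2+3/r$. At most $t^6Q$ slots have a heavy piece, so
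$$\mathbb E\|\epsilon\|\le(1+t^6)t^{-7}+\sqrt{3F/r}=O(1/t).\tag{2}$$

Independently, split $U$ at random into $F^{23}$ blocks $U_1,U_2,\dots$ of equal size $b$. Note that $t-O(\ln t)\le\ln b\le t$. Let $a(u)\in[r]^\Lambda$ list the parts containing $u$. Let $\Xi_j$ record, for each $u\in U_j$, the vector $a(u)$ and the addresses of the pieces containing $u$. Let $\mathcal F_j$ consist of $z$, $U$, the flags, and all $U_i,\Xi_i$ with $i<j$. Given $(\mathcal F_j,U_j)$, the labels are still independent.

By the chain rule, for some $j\le F^{14}$ the mutual information of $\chi$ and $\Xi_j$ given $(\mathcal F_j,U_j)$ is at most $F^{-6}$. Fix this $j$. In the *decoupled* experiment, $\chi$ and $\Xi_j$ are drawn independently given $(\mathcal F_j,U_j)$. By Pinsker's inequality, its total variation distance to the true experiment is at most $F^{-3}$.

We next check that the conditioning leaves the partitions almost uniform. A point lies in at most $t^2$ pieces on average. So, given $U$ and the blocks, each $\Xi_i$ has entropy at most
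$$b\big(F\ln r+t^2\ln(2Kk^2)+1\big)\le bF^4.$$
Consider the relative entropy of $(a(u))_{u\in U}$, given $\mathcal F_j$, with respect to the uniform product law. Equal part sizes account for at most $Fr\ln(n+1)$, and the flags for at most $Fr$. Its mean is therefore at most $2bF^{18}$.

Call a pair $u,u'$ *skew* if the law of $(a(u),a(u'))$ given $\mathcal F_j$ is at distance more than $\delta=1/(100F)$ from uniform. Let $U^*$ be the set of points of a maximal matching of skew pairs. Relative entropy with respect to a product law is superadditive, and each skew pair contributes at least $2\delta^2$. Hence $\mathbb E|U^*|=O(bF^{20})$ and $\mathbb E|U^*\cap U_j|=O(bF^{-3})$.

Now let $Y_\ell$ (resp. $Y'_\ell$) be the set of points of $U_j$ lying in a heavy (resp. light) piece of label $\ell$ whose address is in $\chi$. In the true experiment, the chosen light pieces have total size at most $n/t^2$. So $\mathbb E\sum_\ell|Y'_\ell|\le2b/t^2$ in the decoupled one.

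In the decoupled experiment, condition on $(\mathcal F_j,U_j,\chi)$. Let $U'$ be the set of $u\in U_j\setminus U^*$ with $\sum_\ell\Pr[u\in Y'_\ell]\le\frac14$. By (2) and Markov's inequality, with probability $1-O(1/t)$ we have $\|\epsilon\|\le\frac15$ and $|U'|\ge(1-1/t)b$. As $Y_\ell$ lies in flagged parts, distinct points of $U'$ satisfy
$$\Pr[u\in Y_\ell]\le\epsilon_\ell+\delta,\qquad\Pr[u,u'\in Y_\ell]\le\epsilon_\ell^2+\delta .$$
So property 3 applies to $U'$.

Let $\bar m$ be the conditional mean of $\sum_\ell|Y_\ell|/b$. If $\bar m\le\ln b-2$, Jensen's inequality gives $\mu\ge|U'|\mathrm e^{-\bar m/(1-1/t)}\ge1$ in property 3. Some point of $U_j$ is then missed with probability at least $1/11$. In the true experiment, no point is missed when $\chi\ne\emptyset$. Therefore
$$\Pr[\chi\ne\emptyset,\ \bar m\le\ln b-2]\le 11F^{-3}+O(1/t).$$

The variable $t\,\mathbf 1_{\chi=\emptyset}+\sum_\ell|Y_\ell|/b$ thus has decoupled mean at least $t-O(\ln t)$. It is bounded by $F$, so the same holds for its true mean, which is at most the expected price. □

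**Lemma 6 :**

*With probability at least $0.9$, the clients kept satisfy the following, for every plan.*

1. *If the mass is at most $t^2$, their total price is at least $(t-O(\ln t))\,kQ/r$.*
2. *Let $\lambda\le t^2$ be a positive integer. If the deviation is at most $\lambda/\ln t$, and some $\mathcal J$ with $|\mathcal J|\le Q/(rt^2)$ leaves at most $\lambda sQ$ clients open, then the mass is at least $t-\ln\lambda-O(1)$.* ∘

**proof :**

A plan of mass at most $t^2$ can be written, slot by slot, as a word of length $O(t^2sQ)$ on $s+2$ letters. So there are $\exp(O(t^3sQ))$ such plans. For each, by Hoeffding's inequality, the average price of the $q$ clients falls more than 1 below its mean with probability at most $\mathrm e^{-2q/t^2}$. Since $q/t^2$ is much larger than $t^3sQ$, the union bound applies. The deleted clients have total price at most $tsQ\le kQ/r$. This proves the first point.

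For the second, we may replace the pieces by the sets $W_S$. These are determined by the slots with $|W_S|>s/2$, and by at most $\lambda sQ/\ln t$ exceptions among at most $FsQ$ pairs $(S,u)$. The number of choices, $\mathcal J$ included, is at most
$$4^{FQ}\,F^{\lambda sQ/\ln t}\,(1+1/F)^{FsQ}=\exp(O(\lambda sQ)).$$
Suppose that the mass is at most $t-\ln(c\lambda)$, for a large constant $c$. Since $nc\lambda/k\le1/t$, lemma 5 gives $\Omega(c\lambda sQ)$ open clients on average. By Chernoff's bound, at most $2\lambda sQ$ are open with probability $\exp(-\Omega(c\lambda sQ))$. We conclude by a union bound over the choices and over $\lambda$, as at most $sQ$ clients are deleted. □

### The cost of a solution

Assume the conclusions of lemmas 4 and 6, and take a solution of cost at most $t\Upsilon$. We may suppose that its rings are connected. Below, $H$ ranges over the hosts of the families of all the rings.

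Let $H$ belong to the ring $R$ and have slot $S$. For each sheet $g$ assigned to $H$, add to the plan of $g$ the piece $(S,\{u\in A_S:(u,g)\text{ is a vertex of }R\})$, if it is not empty. Let $ms\,a_H$ be the total size of these pieces, and $k\,b_H$ the number of right vertices assigned to $H$. Then $a_H,b_H\in[0,1]$. Put
$$\bar a=\frac1\nu\sum_Ha_H,\qquad\bar b=\frac1\nu\sum_Hb_H,\qquad\bar c=\frac1\nu\sum_Ha_Hb_H .$$
The remaining vertices of the rings are *loose*; let $\nu ms\,\zeta$ be their number. The cost is $\nu(ms(\bar a+\zeta)+k\bar b)$, so $\bar a\le2t$ and $\bar b=O(t\ln t)$. The average mass of the plans is $\bar a$. By (iii):

(♣) a loose left vertex has at most one neighbour in the host of its sheet.

**Hosts are nearly full or nearly empty.** Call a cell *regular* if each of its edges, in its ring, joins a vertex of a piece to a right vertex assigned to the same host. By lemma 4 and (♣), at most $2t\Upsilon\le4tsQ|\Gamma|$ cells are not regular. Their total price is at most $kQ|\Gamma|/r$.

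A regular cell is covered by the pieces that its edges use. The regular cells thus have total price at most
$$\sum_Hkb_H\,\frac{ms\,(a_H+1/t)}n=\frac{kQ|\Gamma|}r\Big(\bar c+\frac{\bar b}t\Big).$$
All but a fraction $2/t$ of the plans have mass at most $t^2$. So lemma 6 gives $\bar c\ge t-O(\ln t)$. Comparing with the cost, we get:
$$ms(\bar a-\bar c)+ms\,\zeta+k(\bar b-\bar c)=O(ms\ln t),\tag{3}$$
where all three terms are nonnegative.

For $a,b\in[0,1]$ we have $\min(a,1-a)\le a+b-2ab$. Moreover $\min(|W|,s-|W|)$ is subadditive under unions. Hence the average deviation of the plans is at most $\bar a+\bar b-2\bar c$, which is $O(\ln^2t)$ by (3).

**Few cells are open.** For each $H$ with $a_H\ge\frac12$, put its slot in $\mathcal J_g$, where $g$ is the special sheet of its right vertices, if any. There are at most $4t\nu$ such hosts. So $|\mathcal J_g|\le Q/(rt^2)$ for all but a fraction $1/t$ of the sheets.

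Let $v$ be open in the sheet $g$. Consider the edge from $w=(v,g\Gamma_v)$ to an uncovered point, and the ring containing it. If $w$ lies in the host of $g$, the left end is loose, and by (♣) it accounts for one such cell only. Otherwise $g$ is special for $w$, and $w$ is loose or assigned to a host with $a_H<\frac12$. By (3), the number of open cells is at most
$$\nu\big(ms\,\zeta+2k(\bar b-\bar c)\big)=O(\ln t)\,sQ|\Gamma|.$$

Let $\lambda_g$ be the least positive integer for which the sheet $g$ has deviation at most $\lambda_g/\ln t$ and at most $\lambda_gsQ$ open clients. Its average is $O(\ln^3t)$. The second point of lemma 6 applies to all but a fraction $O(1/t)$ of the sheets. By concavity of the logarithm,
$$\bar a\ge t-3\ln\ln t-O(1).$$
Also $k\bar b\ge k\bar c\ge kt-O(ms)$. With probability at least $0.8$, every solution therefore costs at least
$$(t-3\ln\ln t-O(1))\,\Upsilon=\big(\tfrac12\ln C-\tfrac72\ln_3C-O(1)\big)\Upsilon .$$

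On a satisfiable instance, an algorithm of expected ratio $\frac12\ln C-4\ln_3C$ goes below this cost with probability $\Omega(1/\ln C)$, by Markov's inequality. Repeating it decides Label Cover with bounded error. This proves theorem 2, and corollary 2 follows with theorem 1.

## 4 Conclusion

For large fixed $C$, randomized rounding of the Set-Covering relaxation beats the guarantee of [4] by an unbounded amount. Unless $\mathcal{NP}\subseteq\mathcal{BPP}$, that guarantee is nevertheless within $O(\ln\ln\ln C)$ of the best possible. Our two bounds on the second-order term do not match, and its exact order remains open. It would also be interesting to make the algorithm and the reduction deterministic.

## A Rounding a fractional cover

We prove lemma 1. Let $x$ be the fractional cover, with equalities. Set
$$L=\xi+\mathrm e^{-T}|\mathcal E|,\qquad m=\lfloor(\ln_2T)^{4/5}\rfloor,\qquad\lambda=\sqrt m,\qquad T_1=T-\ln\lambda .$$

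During the time interval $[0,T_1]$, each set $A$ *arrives* according to a Poisson process of rate $x_A$, and is then selected. At time $s$, an element has weight $w_s(e)=\mathrm e^{s-T}$ if it is uncovered, and 0 otherwise. Whenever some set has weight at least 1, we *buy* one such set, and repeat. Thus $w_s(A)\le1$ after the initial purchases. At time $T_1$, the remaining elements are covered one by one.

Let $\hat w_s(e)$ equal $w_s(e)$, except that it is frozen when $e$ is first covered by a purchase. It is a martingale. So the expected weight bought, and hence the expected number of purchases, is at most $L$. The arrivals cost $T_1\xi$, and $\ln\lambda=\frac25\ln_3T-o(1)$. There remain $\lambda\,w_{T_1}(\mathcal E)$ elements, so it suffices to prove:
$$\mathbb E\,w_{T_1}(\mathcal E)=O(L/\lambda).\tag{4}$$

**A time of small overlaps.** Let $c(e,f)=\sum_{A\ni e,f}x_A$, and
$$\Psi_s=\sum_{e,f}c(e,f)w_s(e)w_s(f),\qquad\kappa_s=\sum_{e,f}c(e,f)^2w_s(e)w_s(f).$$
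A product $w_s(e)w_s(f)$ grows at rate 2 and is killed by arrivals at rate $2-c(e,f)$. Apart from purchases, $\Psi$ thus has drift $\kappa$. Since $\sum_fc(e,f)w_s(f)\le1$, we have $\Psi_s\le w_s(\mathcal E)$, and a purchase after time 0 lowers $\Psi$ by at most twice the weight bought. Hence $\int_0^{T_1}\mathbb E\kappa_s\,ds\le2L$.

As $\int_0^{T_1}ds/(T-s)\ge\frac12\ln T$, there is a time $s_0\le T_1$ with $\tau\,\mathbb E\kappa_{s_0}\le4L/\ln T$, where $\tau=T-s_0$. Put $\epsilon=1/(\tau\sqrt{\ln T})$, and call $e$ and $f$ *far* if $c(e,f)\le\epsilon$. Far elements are distinct.

Condition on the state at time $s_0$. Write $w=w_{s_0}$, and $\zeta_s(f)=\hat w_s(f)/w(f)$ when $w(f)>0$. Define a measure on tuples $(A,f_1,\dots,f_m)$ as follows. The set $A$ has mass $x_A$. Independently, each $f_i$ equals $f\in A$ with probability $w(f)$, and is blank otherwise. A blank is far from everything, is never uncovered, and has $\zeta=1$.

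A tuple is *far* if its entries are pairwise far. The tuples with $f_1=e$ have mass $w(e)$; let $\eta_e$ be the fraction of them that are not far. Then
$$\sum_ew(e)\eta_e\le m^2\kappa_{s_0}/\epsilon,$$
and the right side has mean at most $4m^2L/\sqrt{\ln T}$. We estimate in two ways
$$\Theta=\int_{\text{far}}\mathbb E\Big[\mathbf 1_{f_1\text{ uncovered at }T_1}\prod_{i=1}^m\zeta_{T_1}(f_i)\Big].$$

**Upper bound.** While $j$ entries of a far tuple are uncovered, the product grows at rate $j$ and is killed at rate at least $j-m^2\epsilon$. Its mean is at most $\mathrm e^{m^2\epsilon\tau}\le2$. At time $T_1$, a set has at most $\lambda$ uncovered elements. By symmetry among the entries, $\Theta\le2\lambda L/m=2L/\lambda$.

**Lower bound.** Fix $e$ with $w(e)>0$. Let $\mathbb P_e$ be the law of the process given that no set containing $e$ arrives after $s_0$. Let $p_e$ be the probability under $\mathbb P_e$ that $e$ is uncovered at $T_1$. Let $Y_s$ be the average of $\mathbf 1_{\text{far}}\prod_{i\ge2}\zeta_s(f_i)$ over the tuples with $f_1=e$. Then
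$$\mathbb E\,w_{T_1}(\mathcal E)=\sum_ew(e)p_e,\qquad\Theta=\sum_ew(e)\,\mathbb E_e\big[\mathbf 1_{e\text{ uncovered}}Y_{T_1}\big].$$

Under $\mathbb P_e$, each product has nonnegative drift. So $Y_{T_1}\ge1-\eta_e+\mathcal M$, where $\mathcal M$ is the compensated sum of the jumps. If $\Delta_B$ is the decrease of $Y_s$ that an arrival of $B$ would cause, then
$$\mathbb E_e\mathcal M^2=\mathbb E_e\int_{s_0}^{T_1}\sum_{B\not\ni e}x_B\Delta_B^2\,ds.$$
Let $A'$ be the set of elements of $A$ that are far from $e$ and uncovered at $s_0$. We have
$$\Delta_B\le m\sum_{A\ni e}x_A\,w_s(A'\cap B)\,(1+\hat w_s(A'))^m .$$
Moreover $\sum_{A\ni e}x_Aw_s(A'\cap B)\le\epsilon\,w_s(B)\le\epsilon$ and $\sum_Bx_Bw_s(A'\cap B)\le1$. By the Cauchy–Schwarz inequality,
$$\sum_Bx_B\Delta_B^2\le m^2\epsilon\sum_{A\ni e}x_A(1+\hat w_s(A'))^{2m}.$$

Now $\hat w_s(A')\le1+\Phi$, where $\Phi$ is the weight bought in $A'$ after $s_0$. Under $\mathbb P_e$, the elements of $A'$ are hit at rate at least $1-\epsilon$. So from any stopping time on, $\Phi$ increases by at most $\mathrm e^{\epsilon\tau}\le2$ on average, hence by 4 or more with probability at most $\frac12$. Its jumps are at most 1, so $\mathbb P_e[\Phi\ge5j]\le2^{-j}$. It follows that
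$$\mathbb E_e\mathcal M^2\le\epsilon\tau\,m^{O(m)}\le(\ln T)^{-2/5}.$$

Thus $\Theta\ge\sum_ew(e)\big(p_e-\eta_e-(\ln T)^{-1/5}\big)$. Combining the two bounds and averaging over the state at $s_0$:
$$\mathbb E\,w_{T_1}(\mathcal E)\le\frac{2L}\lambda+\frac{4m^2L}{\sqrt{\ln T}}+\frac L{(\ln T)^{1/5}},$$
which gives (4). □

## B Three probabilistic estimates

**Property 1 :**

*On a negative Label Cover instance, let $p(x,\sigma)\ge0$ be weights of sum $M|X|$. Let $P_{z,\ell}$ be the average of $\min\big(1,\sum_{\sigma\in\pi_{xz}^{-1}(\ell)}p(x,\sigma)\big)$ over the neighbours $x$ of $z$. Then $\mathbb E_z\sum_\ell P_{z,\ell}\le M$ and $\mathbb E_z\|P_z\|\le(1+M)\varepsilon^{1/4}$.* ∘

**proof :**

The first bound follows from biregularity. Give each $z$ a label maximizing $P_{z,\ell}$. At most a fraction $M\sqrt\varepsilon$ of the $x$ have total weight above $\varepsilon^{-1/2}$. Label each other $x$ at random, choosing $\sigma$ with probability at least $\sqrt\varepsilon\,p(x,\sigma)$. As the instance is negative, $\mathbb E_z\max_\ell P_{z,\ell}\le(1+M)\sqrt\varepsilon$. The Cauchy–Schwarz inequality concludes. □

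**Property 2 :**

*Let $(A,A')$ be a uniform pair of disjoint $s$-subsets of an $n$-set, and let $f,f'$ take values in $[0,1]$. Then $\mathbb E[f(A)f'(A')]\le\mathbb Ef\cdot\mathbb Ef'+s/(n-s)$.* ∘

**proof :**

The Kneser graph has eigenvalues $(-1)^j\binom{n-s-j}{s-j}$ for $0\le j\le s$ [12]. For $j\geq 1$, their absolute values are at most $s/(n-s)$ times the degree. □

**Property 3 :**

*Let $(Y_\ell,Y'_\ell)$ be independent pairs of random sets, and $p_\ell(u)=\Pr[u\in Y_\ell]$. Suppose that, for all points $u$ and all distinct points $u,u'$ of a finite set $U'$,*
$$\|p(u)\|\le\tfrac14,\qquad\sum_\ell\Pr[u\in Y'_\ell]\le\tfrac14,\qquad\sum_\ell\Pr[u,u'\in Y_\ell]\le1 .$$
*Put $m_u=\sum_\ell p_\ell(u)$ and $\mu=\sum_{u\in U'}\mathrm e^{-m_u}$. With probability at least $\min(1,\mu)/11$, some point of $U'$ lies in none of the sets.* ∘

**proof :**

Since $\ln(1-y)\ge-y-y^2$ on $[0,\frac12]$, a point $u$ is missed with probability at least $\mathrm e^{-m_u-1/2}$. Two points are both missed with probability at most $\mathrm e^{1-m_u-m_{u'}}$. The second moment method gives the lower bound $\mathrm e^{-1}\mu^2/(\mu+\mathrm e\mu^2)$. □

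## C Construction of the group

We prove lemma 4. We use three facts on the amalgam of a finite tree of finite groups [17, I.4.4 and II.2.6].

- The vertex groups embed in it.
- Their left cosets, joined by the cosets of the edge groups, form a tree.
- It is virtually free, hence residually finite.

**Local groups.** Ignore the empty slots, and let each $\Gamma_S$ be cyclic of order $m$. By residual finiteness, some finite group $\Gamma_0$ has $K$ elements of order $m$ with no nontrivial relation of at most $C$ syllables. Let $\Gamma_v$ be the free product of the $\Gamma_S$, $S\ni v$, divided by the intersection of the kernels of all its homomorphisms to $\Gamma_0$.

The order of $\Gamma_v$ is bounded in terms of $C$, and it has no nontrivial relation of at most $C$ syllables. Killing some of the factors defines a retraction of $\Gamma_v$ onto the subgroup generated by the others.

Let $Y$ be a set of at most $CK$ slots. By (ii), these slots and their clients form a forest. Make it a tree by joining a *dummy* slot, with trivial group, to one client of each component. Put $\Gamma_S$ on each slot and on its edges. On each client $v$, put the subgroup of $\Gamma_v$ generated by its slots in $Y$. Let $\Gamma_Y$ be the amalgam.

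Call an element of $\Gamma_Y$ *short* if it is a product of at most $2C$ elements of vertex groups. There are finitely many such trees of groups. So, for some $d=d(C)$, each $\Gamma_Y$ has a homomorphism to the symmetric group $\mathfrak S_d$ that kills no nontrivial short element.

**The group $\Gamma$.** We use random separation [5]. Two slots are adjacent if they share a client. In a *trial*, keep each slot with probability $\frac12$, then drop the components with more than $CK$ slots. For each remaining component $Y'$, choose a uniform homomorphism $\Gamma_{Y'}\to\mathfrak S_d$, and send all other slots to the identity. Through the retractions, this defines compatible homomorphisms on all the $\Gamma_v$.

A fixed $Y$ is a union of remaining components with probability at least $2^{-CK(1+kK)}$. The induced homomorphism of $\Gamma_Y$ is then uniform. It kills no nontrivial short element with probability at least $(d!)^{-CK}$.

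There are polynomially many sets $Y$. A logarithmic number of trials thus serves them all with probability at least $0.9$. Let $\Gamma$ be the product of one $\mathfrak S_d$ per trial. It has polynomial size, and no map $\Gamma_Y\to\Gamma$ kills a nontrivial short element. In particular the $\Gamma_v$ embed in $\Gamma$.

**The hosts of a ring.** Let $R$ be a connected ring, and $Y$ the set of slots of its clients. After a translation, one edge of $R$ has sheet 1. The sheets of two adjacent edges are equal or differ by an element of some $\Gamma_v$. Along a spanning tree of the line graph of $R$, lift the sheets to products of fewer than $C$ such elements in $\Gamma_Y$. As no nontrivial short element is killed, edges with the same sheet, or the same right end, still have this property after lifting.

We may thus work in the coset tree $\mathcal T$ of $\Gamma_Y$, and project at the end. Its nodes are hosts (real or dummy) and right vertices. Root it at a real host. Assign each right vertex of $R$ to its parent, if the parent is real.

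For a right node $w$, let $\Phi_w$ be the incidence graph between the hosts adjacent to $w$ and the sheets of $R$ in the coset $w$. A cycle would give a relation of at most $C$ syllables, so $\Phi_w$ is a forest. Root one component at the parent of $w$, and every other component containing a sheet at a real host.

The nodes containing a sheet $g$ form a subtree $\mathcal T_g$, which contains all the neighbours of each of its hosts. If it contains the root, assign $g$ to the root. Otherwise its top node is a right vertex $w$. Declare $w$ special for $g$, and assign $g$ to its parent in $\Phi_w$. This host is real, since a dummy host contains a single sheet and $g$ is not in the parent of $w$.

Let $H$ be a host with parent $w$ in $\mathcal T$. Its children in $\Phi_w$ do not lie in the parent of $w$, so they are assigned to $H$. Hence at most one sheet of $R$ in $H$ is not assigned to $H$. Declare this sheet special for all the children of $H$ in $\mathcal T$.

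Finally, let an edge of $R$ join the sheet $g$ to $w$. Either $w$ is the top of $\mathcal T_g$, and is special for $g$, or $g$ lies in the parent $H$ of $w$. In the latter case, both are assigned to $H$, or $g$ is special for $w$. □
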